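\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of the turnpike property under birth control]{Birth control of diffusive Lotka--McKendrick models with a juvenile period: a short proof of the turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We give a short proof of the exponential turnpike theorem of Bargo and Simpor\'e for an age-structured population that diffuses in a bounded habitat and is controlled at birth. We assume a finite lifespan, a bounded fertility that vanishes at small ages, and an open control region meeting every fertile component of the habitat. Neither null controllability nor stability is needed. Written for the values of the state and the adjoint state at age zero, the optimality system is given by a bounded self-adjoint band operator, and a geometric series for its inverse yields the decay. The estimate holds for the state and the adjoint state at all times, and for the control at almost every time before the last lifespan. During the last lifespan, the pointwise bound on the control holds exactly when the data satisfy an explicit condition. This condition holds uniformly for a quadratic terminal cost and uncontrolled steady targets, but not for arbitrary data. We also show that null controllability by a localized birth control can fail.

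\noindent{\bf Keywords}: turnpike property; birth control; renewal equation; band operator; population dynamics.

\section{Introduction}

In the model of Lotka and McKendrick, each cohort evolves on its own once it is born, and cohorts interact only through reproduction. Adding or removing newborns is therefore a natural way to bring a population near a desired profile. When this is done at least cost over a long period, one expects the best strategy to be almost stationary, apart from two transients at the ends. This behavior is called the turnpike property, after \cite{DSS}.

Bargo and Simpor\'e \cite{BS} studied this question for the system
\begin{equation}\label{sys}
\begin{cases}
\partial_t y+\partial_a y-\Delta y+\mu(a)y=0 & \text{in }\Omega\times(0,A)\times(0,T),\\[1mm]
\partial_{\mathbf n}y=0 & \text{on }\partial\Omega\times(0,A)\times(0,T),\\[1mm]
y(x,0,t)=\mathbf 1_\omega(x)v(x,t)+\displaystyle\int_0^A\beta(x,a)y(x,a,t)\,da & \text{in }\Omega\times(0,T),\\[2mm]
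y(x,a,0)=y_0(x,a) & \text{in }\Omega\times(0,A).
\end{cases}
\end{equation}
Here:
\begin{itemize}
\item the habitat $\Omega\subset\mathbb R^n$ is open and bounded, with regular boundary;
\item the control $v$ acts on a nonempty open set $\omega\subset\Omega$;
\item $y$ is the population density and $A<\infty$ is the maximal age;
\item $\mu$ is the mortality and $\beta$ is the fertility.
\end{itemize}
Our standing assumptions are
\begin{align*}
(H_1):&\quad \mu\ge0,\quad \mu\in L^1_{\rm loc}([0,A)),\\
(H_2):&\quad \beta\ge 0,\quad \beta\in L^\infty(\Omega\times(0,A)),\\
(\mathcal Null_\beta):&\quad \beta(x,a)=0\ \text{ for } a<a_b,\ \text{ where } 0<a_b<A.
\end{align*}
All three are used in \cite{BS}. The survival probability is $\pi(a)=\exp(-\int_0^a\mu)$. For the turnpike theorem we also require
\[
(H_\omega):\quad \beta=0\text{ on }\Omega'\times(0,A)\text{ for every connected component $\Omega'$ of $\Omega$ disjoint from }\omega .
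\]
This is automatic when $\Omega$ is connected. In general it follows from the null controllability assumed in \cite{BS}.

Under these hypotheses we prove the exponential turnpike estimate of \cite[Theorem 3.5]{BS} from three short lemmas on bounded operators. One term of that estimate, the pointwise value of the control for $T-A<t<T$, needs a condition on the data, and we determine this condition exactly. The idea is to use the birth rate as the unknown. All derivatives then disappear, and times more than $A$ apart are no longer directly coupled.

\section{Well-posedness and the renewal equation}\label{s2}

\paragraph{\bf Notation}
All spaces are real. We set
\[
X=L^2(\Omega),\qquad H=L^2(0,A;X),\qquad Y=L^2(0,T;X).
\]
The norm of $X$ is $|\cdot|$, and all other Hilbert and operator norms are written $\|\cdot\|$. Functions of age or time are extended by zero. For a function of time, $\|\cdot\|_J$ is its $L^2$ norm on $J\cap(0,T)$, and $I_t=(t-A,t+A)$. We write $\chi$ for multiplication by $\mathbf 1_\omega$ and identify $L^2(\omega)$ with $\chi X$. With $e^{a\Delta}$ the Neumann heat semigroup, let
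\[
U(a)=\pi(a)e^{a\Delta}\quad(0\le a<A),\qquad U(a)=0\quad(a\ge A),\qquad \Lambda y=\int_0^A\beta(a)y(a)\,da .
\]
Each $U(a)$ is a self-adjoint contraction of $X$. The map $\Lambda:H\to X$ has norm at most $\sqrt A\|\beta\|_\infty$, and $\Lambda^*\varphi=\beta\varphi$.

Integration along the lines $t-a=\text{const}$ gives the usual formula for the solution of \eqref{sys} in terms of its birth rate $b\in Y$ (see \cite{Anita}), which we take as the definition of a solution:
\begin{equation}\label{sol}
y(t)=S_ty_0+E_tb,\qquad b(t)=\Lambda y(t)+v(t),
\end{equation}
where
\[
(S_ty_0)(a)=\mathbf 1_{a>t}\,\frac{\pi(a)}{\pi(a-t)}e^{t\Delta}y_0(a-t),\qquad (E_tb)(a)=\mathbf 1_{a<t}\,U(a)b(t-a).
\]
The $S_t$ form a contraction semigroup on $H$ that vanishes for $t\ge A$, and $\|E_tb\|\le\|b\|_{(t-A,t)}$. Define $E:Y\to L^2(0,T;H)$ by $(Eb)(t)=E_tb$, so that $\|E\|\le\sqrt A$, and put $K=\Lambda E$. Then \eqref{sol} amounts to the renewal equation
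\begin{equation}\label{ren}
(I-K)b=\Lambda S_\cdot y_0+v .
\end{equation}
Since $K$ delays by at least $a_b$, it is nilpotent on $Y$. Thus $I-K$ is invertible and \eqref{sys} is well posed. A change of variables gives
\begin{equation}\label{adj}
(E_T^*q)(t)=U(T-t)q(T-t),\qquad (E^*h)(t)=\int_0^{T-t}U(a)\,h(t+a)(a)\,da .
\end{equation}
In particular, for $y$ as in \eqref{sol},
\begin{equation}\label{adj2}
(K^*\varphi)(t)=\int_{a_b}^{A}U(a)\beta(a)\varphi(t+a)\,da,\qquad
(E^*y)(t)=(E^*Eb)(t)=\int_0^{T-t}U(a)^2\,b(t)\,da .
\end{equation}

A pair $(y,v)\in H\times\chi X$ is \emph{steady} if $y=\bar Eb$ and $b=\Lambda y+v$ for some $b\in X$, where $(\bar Eb)(a)=U(a)b$. These are the time-independent solutions of \eqref{sol}. We put $\bar K=\Lambda\bar E$, and note that $\|\bar E\|\le\sqrt A$ and $\bar E^*h=\int_0^AU(a)h(a)\,da$.

\section{Main Results}

Fix $N>0$ and $\kappa\ge0$. Given $y_0,y_d,g\in H$, the dynamic problem is to minimize
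\begin{equation}\label{J1}
J_1(v)=\frac N2\int_0^T\|y(t)-y_d\|^2dt+\frac12\int_0^T|v(t)|^2dt+\langle g,y(T)\rangle+\frac\kappa2\|y(T)\|^2
\end{equation}
over $v\in\chi Y$, subject to \eqref{sys}. In \cite{BS} the terminal cost is written $\frac12\langle y(T),p(T)\rangle$. The case $\kappa=0$ covers a prescribed $p(T)$. The case $g=0$, $\kappa=1$ is the choice $p(T)=y(T)$ made in \cite[Lemma 5.3]{BS}. The static problem is to minimize
\begin{equation}\label{J2}
J_2(y,v)=\frac N2\|y-y_d\|^2+\frac12|v|^2
\end{equation}
over steady pairs. We denote the optimal pairs by $(y_T,v_T)$ and $(\bar y,\bar v)$. Their adjoint states $p_T$ and $\bar p$ are recalled in Section \ref{s51}.

The inequality of \cite[Theorem 3.5]{BS} reads
\begin{equation}\label{TP}
\|y_T(t)-\bar y\|+|v_T(t)-\bar v|\le C_*\,\rho(t),\qquad
\rho(t):=\|y_0-\bar y\|e^{-\nu t}+\|p_T(T)-\bar p\|e^{-\nu(T-t)} .
\end{equation}
It is stated there for large $T$ and a null controllable system, under the standing assumption that the reproduction number $R=\int_0^A\beta\pi\,da$ is less than $1$. To describe the control near the final time, set
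\[
d=g+\kappa\bar y-\bar p,\qquad \ell(a)=|\chi U(a)d(a)|,\qquad m=\frac{\|\ell\|_{L^\infty}}{\|d\|}\in[0,\infty],
\]
with $m=0$ if $d=0$. These quantities do not involve $T$ or $y_0$, and $\ell(a)=0$ for $a\ge A$.

\begin{theorem}[Exponential turnpike property]\label{main}
Assume $(H_1)$, $(H_2)$, $(\mathcal Null_\beta)$ and $(H_\omega)$. There are $C,\nu>0$, depending only on $\Omega,\omega,A,a_b,\|\beta\|_\infty,N,\kappa$, such that for all $T>0$ and $y_0,y_d,g\in H$, both problems have a unique solution and the following hold.
\begin{enumerate}
\item For every $t\in[0,T]$,
\[
\|y_T(t)-\bar y\|+\|p_T(t)-\bar p\|+\|v_T-\bar v\|_{I_t}\le C\rho(t).
\]
\item For almost every $t\in(0,T)$,
\[
|v_T(t)-\bar v|\le C\rho(t)+\ell(T-t).
\]
\item Inequality \eqref{TP} holds for almost every $t<T-A$ with $C_*=C$. If $m<\infty$, it holds for almost every $t\in(0,T)$ with $C_*=C(1+m)$.
\item If $g\in L^\infty(0,A;X)$, then $m<\infty$. If $g=0$ and $(y_d,0)$ is a steady pair, then $m\le\sqrt A\|\beta\|_\infty$.
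\end{enumerate}
\end{theorem}

The factor $1+m$ cannot be improved.

\begin{proposition}\label{sharp}
Keep the assumptions of Theorem \ref{main}. Suppose that \eqref{TP} holds almost everywhere on $(0,T)$ for $y_0=\bar y$, some $T\ge A$ and some positive rate. Then $m\le C(1+C_*)$, where $C$ depends only on the parameters listed in the theorem. Moreover, $m=\infty$ for $y_d=0$ and some $g\in H$, and $m$ is unbounded as $y_d$ ranges over $H$ with $g=0$.
\end{proposition}

\begin{remark}
In \cite[Section 3]{BS} the target is introduced as an uncontrolled steady state. With such targets and $p(T)=y(T)$, parts (3) and (4) give \cite[Theorem 3.5]{BS} as printed: on all of $(0,T)$, with constants independent of $T$, $y_0$ and $y_d$. If that theorem is read with an arbitrary $y_d\in H$, or an arbitrary prescribed $p(T)\in H$, then its bound on the control is false on $(T-A,T)$ by Proposition \ref{sharp}, and part (2) is the correction. Thus Theorem \ref{main} proves \eqref{TP} for every class of data $(y_d,g)$ on which it holds with a uniform constant.
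\end{remark}

The last result concerns the controllability hypothesis. It is not used in the proof of Theorem \ref{main}.

\begin{proposition}\label{null}
Assume $(H_1)$, $(H_2)$ and $(\mathcal Null_\beta)$.
\begin{enumerate}
\item If \eqref{sys} is null controllable in some time, then $(H_\omega)$ holds.
\item If $\beta(x,a)=0$ for $x\notin\omega$, then \eqref{sys} is null controllable in every time $T\ge A$.
\item Let $\Omega$ be connected, $\omega$ not dense in $\Omega$, and $\beta=\beta(a)$ not almost everywhere zero. Then no control drives $y_0(x,a)=\pi(a)$ to zero in finite time.
\end{enumerate}
\end{proposition}

Part (3) allows a smooth $\beta$ with $R<1$. Hence the null controllability asserted in \cite[Theorem 3.4]{BS} does not hold in general. Theorem \ref{main} still applies to these systems.

\medskip
We now place these results in the literature.

On the control side, null controllability is known when the control acts on an interval of ages, see \cite{HMT} without diffusion and \cite{MTZ} with diffusion. For a localized birth control, Kavian and Traor\'e \cite{KT} obtained approximate controllability from unique continuation for the heat equation. Lemma \ref{obs} below also rests on unique continuation.

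On the turnpike side, the classical proofs \cite{PZ,TZ,TZZ} go through Riccati equations, and \cite{BS} follows them by diagonalizing the Hamiltonian. A recent proof by flatness \cite{FLT} treats finite-dimensional systems. Admissible unbounded control operators, such as the birth control, are handled by Gr\"une, Schaller and Schiela \cite{GSS} and by Nguyen and Tr\'elat \cite{NT}. The closest in strategy is \cite{GSS}, where stabilizability and detectability give a bound on the solution of the optimality system that is uniform in $T$, and decay is deduced from this bound. We follow the same two steps. Yang \cite{Yang} uses weighted energy estimates for dissipative hyperbolic systems, and notes that with an unbounded control operator one should in general expect only $L^2$ estimates in time for the control.

The exponential decay of inverses of band matrices goes back to work such as that of Demko, Moss and Smith \cite{DMS}. Lemma \ref{band} is this argument, in the elementary form applied to optimization by Shin, Anitescu and Zavala \cite{SAZ}. It gives turnpike theorems in discrete time \cite{PCG}. In continuous time the optimality operator is usually unbounded, and \cite{STA} reaches that case through a limit of discretizations.

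What this paper adds is the following.
\begin{itemize}
\item In terms of the values at age zero, the continuous-time optimality operator is already bounded and banded. This removes the need for extrapolation spaces, admissibility, Riccati and Lyapunov equations, weighted estimates and discretization.
\item A single inequality, Lemma \ref{obs}, replaces null controllability, the condition $R<1$ and the construction of a stabilizing feedback. It also yields the static optimum and its adjoint state.
\item The same equations give the control pointwise in time, and with it the exact range of validity of \eqref{TP}.
\end{itemize}

The rest of the text is arranged in this way.
\begin{itemize}
\item {\bf Section \ref{s4}} inverts the optimality operator uniformly in $T$.
\item {\bf Section \ref{s5}} completes the proof of Theorem \ref{main}.
\item {\bf Section \ref{s6}} proves Proposition \ref{sharp}, and {\bf Section \ref{s7}} lists some questions.
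\item {\bf Appendix \ref{app}} proves Proposition \ref{null}.
\end{itemize}
From now on, $C$ denotes constants that depend only on the parameters listed in Theorem \ref{main}.

\section{Proof of Uniform Invertibility}\label{s4}

We use two classical facts about $P=e^{a_b\Delta}$: it is compact on $X$, and each $Ph$ is real analytic in $\Omega$. Both can be read from an orthonormal basis of Neumann eigenfunctions, $-\Delta e_j=\lambda_je_j$ with $\lambda_j\to\infty$. For the second, if $h=\sum h_je_j$, then $Ph$ is the restriction to $s=0$ of $\sum e^{-a_b\lambda_j}\cosh(s\sqrt{\lambda_j})h_je_j(x)$, which is harmonic in $\Omega\times\mathbb R$.

\begin{lemma}\label{obs}
For all $T>0$ and $\varphi\in Y$,
\[
\|\varphi\|\le C\bigl(\|\varphi-K^*\varphi\|+\|\chi\varphi\|\bigr).
\]
The same inequality holds on $X$ with $\bar K$ in place of $K$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{obs}]
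Let $X_0\subset X$ consist of the functions that vanish on the components of $\Omega$ disjoint from $\omega$. This space is invariant under the heat semigroup. We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ with
\begin{equation}\label{ehr}
|Ph|\le\varepsilon|h|+C_\varepsilon|\chi Ph|\qquad(h\in X_0).
\end{equation}
The argument is that of Ehrling's lemma. If the claim fails, there are unit vectors $h_k\in X_0$ with $|Ph_k|>\varepsilon+k|\chi Ph_k|$. Along a subsequence, $h_k\rightharpoonup h$ and $Ph_k\to Ph$. Then $|Ph|\ge\varepsilon$ and $\chi Ph=0$, which is impossible for an analytic function in $X_0$.

By \eqref{adj2}, $K^*\varphi=P\psi$ with
\[
\psi(t)=\int_{a_b}^A\pi(a)e^{(a-a_b)\Delta}\beta(a)\varphi(t+a)\,da,\qquad \|\psi\|\le A\|\beta\|_\infty\|\varphi\| .
\]
By $(H_\omega)$, $\psi(t)\in X_0$. Apply \eqref{ehr} to $\psi(t)$ with $\varepsilon A\|\beta\|_\infty\le\frac12$, and take $L^2$ norms in $t$:
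\[
\|K^*\varphi\|\le\tfrac12\|\varphi\|+C_\varepsilon\|\chi K^*\varphi\|\le\tfrac12\|\varphi\|+C_\varepsilon\bigl(\|\chi\varphi\|+\|\varphi-K^*\varphi\|\bigr).
\]
Since $\|\varphi\|\le\|\varphi-K^*\varphi\|+\|K^*\varphi\|$, the result follows. For $\bar K$, omit the time variable.
\end{proof}

The optimality systems will be governed by the self-adjoint operators
\[
M=\begin{pmatrix}NE^*E&K^*-I\\ K-I&-\chi\end{pmatrix}\ \text{ on }Y^2,\qquad
\bar M=\begin{pmatrix}N\bar E^*\bar E&\bar K^*-I\\ \bar K-I&-\chi\end{pmatrix}\ \text{ on }X^2 .
\]

\begin{lemma}\label{inv}
There is $c>1$, independent of $T$, such that $c^{-1}\|w\|\le\|Mw\|\le c\|w\|$ for all $w\in Y^2$, and likewise for $\bar M$. In particular, $M$ and $\bar M$ are invertible.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{inv}]
The upper bound follows from those on $E$ and $\Lambda$. Write $w=(b,\varphi)$, $Mw=(\xi,\eta)$ and $\sigma=(\|Mw\|\,\|w\|)^{1/2}$. The off-diagonal terms cancel in the usual duality identity:
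\begin{equation}\label{energy}
N\|Eb\|^2+\|\chi\varphi\|^2=\langle\xi,b\rangle-\langle\eta,\varphi\rangle\le\sigma^2 .
\end{equation}
Also $\|Mw\|^2\le\|M\|\sigma^2$. So $Eb$, $\chi\varphi$, $\xi$ and $\eta$ all have norm at most $C\sigma$. The same is then true of
\[
b=\Lambda Eb-\chi\varphi-\eta\qquad\text{and}\qquad\varphi-K^*\varphi=NE^*Eb-\xi ,
\]
and of $\varphi$ by Lemma \ref{obs}. Hence $\|w\|^2\le C\|Mw\|\,\|w\|$. The proof for $\bar M$ is identical. Finally, a self-adjoint operator that satisfies such a lower bound has closed and dense range.
\end{proof}

\section{Proof of the Exponential Turnpike Property}\label{s5}

\subsection{The two linear-quadratic problems}\label{s51}\leavevmode

{\bf Dynamic problem.} The functional $J_1$ is continuous and strongly convex, so it has a unique minimizer $v_T$. Let $b_T$ be the birth rate of $y_T$. The adjoint state solves
\[
-\partial_tp_T-\partial_ap_T-\Delta p_T+\mu p_T=h_T:=\beta\varphi_T+N(y_T-y_d),\qquad \varphi_T=p_T|_{a=0},
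\]
with Neumann conditions, $p_T|_{a=A}=0$ and $p_T(T)=g+\kappa y_T(T)$. Along characteristics, this means
\begin{equation}\label{p}
p_T(t)=S_{T-t}^*\,p_T(T)+\int_t^TS_{s-t}^*h_T(s)\,ds,\qquad \varphi_T=E_T^*\,p_T(T)+E^*h_T .
\end{equation}
The second equation reads $(I-K^*)\varphi_T=E_T^*p_T(T)+NE^*(y_T-y_d)$. It determines $\varphi_T$, and the first then determines $p_T$. A variation $v'\in\chi Y$ changes the birth rate by $b'=(I-K)^{-1}v'$, so
\[
0=J_1'(v_T)v'=\langle(I-K^*)\varphi_T,b'\rangle+\langle v_T,v'\rangle=\langle\varphi_T+v_T,v'\rangle .
\]
Therefore $v_T=-\chi\varphi_T$.

{\bf Static problem.} Put $(\bar b,\bar\varphi)=\bar M^{-1}(N\bar E^*y_d,0)$, $\bar y=\bar E\bar b$ and $\bar v=-\chi\bar\varphi$. The second row of this system says that $(\bar y,\bar v)$ is steady. The first says that $(I-\bar K^*)\bar\varphi=N\bar E^*(\bar y-y_d)$. Any steady pair has the form $(\bar y+\bar Eb',\bar v+v')$ with $v'=(I-\bar K)b'\in\chi X$, and its cost exceeds $J_2(\bar y,\bar v)$ by
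\[
\langle\bar\varphi+\bar v,v'\rangle+\tfrac N2\|\bar Eb'\|^2+\tfrac12|v'|^2 .
\]
The first term is zero, so $(\bar y,\bar v)$ is the unique optimum. With $\bar h=\beta\bar\varphi+N(\bar y-y_d)$, its adjoint state is
\begin{equation}\label{pbar}
\bar p=\int_0^AS_s^*\bar h\,ds,\qquad\text{that is,}\qquad \bar p(a)=\int_a^A\frac{\pi(s)}{\pi(a)}e^{(s-a)\Delta}\bar h(s)\,ds ,
\end{equation}
and $\bar p(0)=\bar E^*\bar h=\bar\varphi$. Splitting the integrals for $\bar p$ and $\bar\varphi$ at $s=T-t$ shows that the constant functions $\bar p,\bar\varphi,\bar h$ also satisfy \eqref{p}.

\subsection{Preliminary: decay of the inverse}

\begin{lemma}\label{band}
There is $\nu>0$, independent of $T$, with the following property. If $J,J'$ are intervals and $F\in Y^2$ vanishes outside $J$, then
\[
\|M^{-1}F\|_{J'}\le Ce^{-\nu\dist(J,J')}\|F\| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{band}]
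By Lemma \ref{inv}, $0\le I-c^{-2}M^2\le\theta I$ with $\theta=1-c^{-4}\in(0,1)$. Hence
\[
M^{-1}F=c^{-2}\sum_{k\ge0}(I-c^{-2}M^2)^kMF ,
\]
and the $k$th term of the sum has norm at most $c\,\theta^k\|F\|$. Now $E^*E$ and $\chi$ act pointwise in time, while $K$ and $K^*$ move supports by at most $A$. So the $k$th term vanishes on $J'$ when $(2k+1)A<\dist(J,J')$. Summing the other terms gives the result with $e^{-2A\nu}=\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Consider the deviations
\[
z=y_T-\bar y,\qquad u=v_T-\bar v,\qquad q=p_T-\bar p,\qquad b=b_T-\bar b,\qquad\varphi=\varphi_T-\bar\varphi .
\]
Subtracting the static equations from \eqref{sol} and \eqref{p}, and using \eqref{adj2}, we get
\begin{equation}\label{dev}
z(t)=S_tz(0)+E_tb,\qquad b=\Lambda z+u,\qquad u=-\chi\varphi,\qquad\varphi=E_T^*q(T)+K^*\varphi+NE^*Eb .
\end{equation}

{\bf Step 1: the state and the adjoint state.} Equations \eqref{dev} give
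\begin{equation}\label{key}
M(b,\varphi)=-\bigl(E_T^*q(T),\ \Lambda S_\cdot z(0)\bigr).
\end{equation}
The first component on the right vanishes outside $(T-A,T)$ and has norm at most $\|q(T)\|$. The second vanishes outside $(0,A)$ and has norm at most $C\|z(0)\|$. Lemma \ref{band}, applied to each of them, yields
\begin{equation}\label{loc}
\|b\|_{I_t}+\|\varphi\|_{I_t}\le C\rho(t)\qquad(0\le t\le T).
\end{equation}
Note that $\|S_t\|\le\mathbf 1_{t<A}\le e^{\nu(A-t)}$, and that $\rho(s)\le e^{\nu A}\rho(t)$ for $|s-t|\le A$. So \eqref{dev} and then \eqref{p} give
\begin{align*}
\|z(t)\|&\le\|S_tz(0)\|+\|b\|_{I_t}\le C\rho(t),\\
\|q(t)\|&\le\|S_{T-t}^*q(T)\|+\sqrt A\,\|\beta\varphi+Nz\|_{I_t}\le C\rho(t).
\end{align*}
Since $u=-\chi\varphi$, part (1) follows.

{\bf Step 2: the control.} We have $q(T)=d+\kappa z(T)$ and $z(T)(T-t)=U(T-t)b(t)$. By \eqref{adj} and \eqref{adj2}, the last equation of \eqref{dev} becomes, for almost every $t$,
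\[
\varphi(t)=U(T-t)d(T-t)+(K^*\varphi)(t)+\Gamma(t)b(t),\qquad\Gamma(t)=\kappa U(T-t)^2+N\int_0^{T-t}U(a)^2da .
\]
Apply $\chi$ and insert $b=\Lambda z+u$:
\[
\bigl(I+\chi\Gamma(t)\chi\bigr)u(t)+\chi U(T-t)d(T-t)=-\chi(K^*\varphi)(t)-\chi\Gamma(t)\Lambda z(t).
\]
The operator $\Gamma(t)$ is self-adjoint, with $0\le\Gamma(t)\le(\kappa+NA)I$. By Step 1, the right side has norm at most $C(\|\varphi\|_{I_t}+\|z(t)\|)\le C\rho(t)$. Hence
\begin{equation}\label{two}
|u(t)|\le\ell(T-t)+C\rho(t)\qquad\text{and}\qquad\ell(T-t)\le C\bigl(|u(t)|+\rho(t)\bigr).
\end{equation}
The first inequality is part (2). For $t<T-A$ we have $\ell(T-t)=0$. For almost every $t>T-A$, if $m<\infty$,
\[
\ell(T-t)\le m\|q(T)-\kappa z(T)\|\le Cm\rho(T)\le Cm\rho(t).
\]
This proves part (3).

{\bf Step 3: bounds on $m$.} We have $|\bar y(a)|\le|\bar b|$, and $|\bar p(a)|\le\sqrt A\|\bar h\|$ by \eqref{pbar}. So $m<\infty$ when $g\in L^\infty(0,A;X)$. If $(y_d,0)$ is steady, then $(\bar b,\bar\varphi)=(\Lambda y_d,0)$, whence $\bar y=y_d$ and $\bar p=0$. If also $g=0$, then $d=\kappa y_d=\bar E\Lambda d$, and $\ell\le|\Lambda d|\le\sqrt A\|\beta\|_\infty\|d\|$. This proves part (4). \qed

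\section{The Terminal Layer}\label{s6}

\begin{proof}[Proof of Proposition \ref{sharp}]
Here $z(0)=0$, so $|u(t)|\le C_*\|q(T)\|$ and $\rho(t)\le\|q(T)\|$. Since $T\ge A$, the second inequality in \eqref{two} gives $\|\ell\|_{L^\infty}\le C(1+C_*)\|q(T)\|$. By \eqref{energy} and \eqref{key},
\[
\langle q(T),z(T)\rangle=\langle E_T^*q(T),b\rangle=-N\|Eb\|^2-\|\chi\varphi\|^2\le0 .
\]
Thus $\|q(T)\|^2=\langle q(T),d+\kappa z(T)\rangle\le\|q(T)\|\,\|d\|$, and $m\le C(1+C_*)$.

Both examples are constant in $x$, and we use $e^{a\Delta}1=1$. First take $y_d=0$ and $g(a)=a^{-1/3}$, which belongs to $H$. Then $d=g$ and $\ell(a)=|\mathbf 1_\omega|\,\pi(a)a^{-1/3}$, so $m=\infty$.

Next take $g=0$ and $y_d=\psi'/(N\pi)$, with $0\ne\psi\in C_c^\infty(0,A)$. Then $\bar E^*y_d=0$, so $\bar b=\bar\varphi=0$, and \eqref{pbar} gives $\bar p=\psi/\pi=-d$. Consequently
\[
m=\frac{|\mathbf 1_\omega|}{|\mathbf 1_\Omega|}\cdot\frac{\|\psi\|_{L^\infty(0,A)}}{\|\psi/\pi\|_{L^2(0,A)}} ,
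\]
which tends to infinity as the support of $\psi$ shrinks to the point $A/2$.
\end{proof}

\section{Open Problems and Comments}\label{s7}

Each structural feature of the model has its own role in the proof. The finite lifespan makes $M$ a band operator. The juvenile period lets every cohort diffuse for a time $a_b$ before it reproduces, so that it can be detected from $\omega$. We leave the following questions open.
\begin{itemize}
\item Does Lemma \ref{obs} hold without $(\mathcal Null_\beta)$, for a fertility that depends on $x$?
\item The constant in \eqref{ehr} is the only one obtained by compactness. How does the best rate $\nu$ depend on $\omega$ and $a_b$?
\item Does the estimate persist under the constraint $y\ge0$, for which the optimality system is nonlinear?
\item Which fertilities depending on $x$, beyond those of Proposition \ref{null}(2), give a null controllable system?
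\end{itemize}

\appendix
\section{Proof of Proposition \ref{null}}\label{app}

If $y(T)=0$, we extend the control by zero. Then $y(t)=0$ and $b(t)=0$ for $t>T$.

{\bf Part (1).} Let $\Omega'$ be a component disjoint from $\omega$ on which $\beta$ is not almost everywhere zero, and take $y_0=1$. On $\Omega'$, the heat semigroup sends nonnegative nonzero functions to positive ones. Suppose that $y(s)>0$ almost everywhere on $\Omega'\times(0,A)$. For $s<t<s+a_b$, the density $y(t)$ is then positive on $\Omega'\times(a_b,A)$. So $b(t)$, which equals $\Lambda y(t)$ on $\Omega'$, is nonnegative and nonzero there. By \eqref{sol}, $y(s+a_b)>0$ on $\Omega'\times(0,A)$. By induction, $y(ka_b)\neq0$ for every $k$ and every control, and the system is not null controllable.

{\bf Part (2).} As in \cite{BS}, take $v(t)=-\Lambda S_ty_0$. By the assumption on $\beta$, this function vanishes outside $\omega$. Then $b=0$ by \eqref{ren}, and $y(T)=S_Ty_0=0$.

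{\bf Part (3).} We use Titchmarsh's convolution theorem \cite{Tit}: if $k,f\in L^1(\mathbb R)$ are nonzero and compactly supported, then $k*f\neq0$ and
\[
\max\supp(k*f)=\max\supp k+\max\supp f .
\]
Suppose that $y_0=\pi$ and $y(T)=0$. Extend $b$ by the constant $1$ on $(-A,0)$ and by zero before $-A$. Then $y(t)(a)=U(a)b(t-a)$ for all $t\ge0$ and almost all $a\in(0,A)$. Let $\tau=\max\supp b\in[0,T]$.

For almost every $t>\tau$, the function $\Lambda y(t)=-v(t)$ vanishes on the nonempty open set $\Omega\setminus\overline\omega$. Since $\beta$ does not depend on $x$, this function belongs to the range of $e^{a_b\Delta}$. It is therefore analytic, and vanishes on all of $\Omega$. In the basis $(e_j)$ of Section \ref{s4}, this says that
\[
k_j*b_j=0\ \text{ on }(\tau,\infty),\qquad k_j(a)=\beta(a)\pi(a)e^{-\lambda_ja},\qquad b_j(t)=\langle b(t),e_j\rangle .
\]
Each $k_j$ is nonzero and supported in $[a_b,A]$. By Titchmarsh's theorem, every $b_j$ vanishes on $(\tau-a_b,\infty)$. This contradicts the definition of $\tau$. \qed

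\end{document}
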